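\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\CV}{\mathit{CV}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eins}{\mathbf{1}}

\begin{document}

\title{\Large Sequential Cross-Validation: An Oracle Inequality for Every Bounded Mean and a Square-Root Law for the Detection Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} Sequential cross-validation refits the bandwidth of a kernel predictor after each observation by minimizing the past squared prediction errors. Exponential smoothing with a least squares smoothing constant is the best known example. Existing theory describes the criterion and its minimizer. We study the predictions and alarms that the procedure actually issues. For every bounded mean sequence, and for martingale difference errors with a smooth law and light tails, the accumulated loss of these predictions differs from the loss $L^*$ of the best bandwidth in hindsight by at most $1+\sqrt{L^*}$ times a logarithmic factor. The mean need not be smooth, the criterion may have several minimizers, and the bandwidth ranges over a continuum from a constant to infinity. The bound holds at all times simultaneously, hence at arbitrary random time horizons, and the square root cannot be improved. The proof combines a deterministic inequality for the spectrum of cross-validated residuals with a perturbation of the errors that moves the selected bandwidth monotonically.

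For detection the answer is negative. After a shift of size $\delta$ at time $\nu$, the cross-validated chart stays silent for an explicit constant times $\sqrt{\nu}/\delta$ observations. Over a wide range the control limit has no first-order effect on this delay.}

\section{INTRODUCTION}\label{s:intro}

A one-sided kernel smoother can serve both to forecast a data stream and to monitor it. Steland (2012a,b) proposed to choose its bandwidth by sequential cross-validation, on the grounds that a statistic which predicts well should also detect well. These papers give laws of large numbers and functional limit theorems for the criterion and its minimizer, for bandwidths proportional to the time horizon and piecewise Lipschitz means. They leave two basic questions open. Does the resulting procedure predict well? Does it detect well? We answer both.

Suppose that we observe
\begin{equation}\label{model}
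Y_n=\mu_n+\epsilon_n,\qquad |\mu_n|\le\bar\mu,\qquad n=1,2,\dots,
\end{equation}
where the known in-control mean has been subtracted, $\{\mu_n\}$ is an otherwise arbitrary non-random sequence, and the $\epsilon_n$ are martingale differences. Let $f_n(\xi)$ be the kernel prediction of $Y_n$ with bandwidth $1/\xi$, and let $\wh\xi_n$ be the cross-validated choice at time $n$. The procedure issues the predictions $\wh f_n=f_n(\wh\xi_{n-1})$. Put
\[
L_n(\xi)=\sum_{s\le n}(f_s(\xi)-\mu_s)^2,\qquad L_n^*=\min_\xi L_n(\xi),\qquad \wh L_n=\sum_{s\le n}(\wh f_s-\mu_s)^2 .
\]
For light-tailed errors with a smooth law, our main result states that
\begin{equation}\label{main}
|\wh L_n-L_n^*|\le Z\,(\log n)^{\kappa'}\big(1+\sqrt{L_n^*}\big)\qquad\text{for all }n\ge3,
\end{equation}
where $\kappa'$ is a constant and $EZ$ is bounded uniformly over all means satisfying (\ref{model}). A version under finitely many moments covers GARCH errors. Our second result concerns a shift of size $\delta$ at time $\nu$. For a kernel $K$, error variance $\sigma^2$ and any control limit with $\nu^{-1/2}\ll c_\nu\ll\delta$, the delay until $\wh f_n$ exceeds $c_\nu$ is
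\begin{equation}\label{sqrtlaw}
(1+o_P(1))\,\frac{\sigma}{\delta}\Big(\frac{\nu\int K^2}{K(0)}\Big)^{1/2}.
\end{equation}
In contrast, a delay of order $\log\nu$ is attainable for Gaussian errors and fixed $\delta$.

For a fixed sample, the asymptotic optimality of cross-validation is classical; see Stone (1984), H\"ardle and Marron (1985) and Li (1987). Stone's theorem on density estimation assumes only boundedness of the target, and (\ref{main}) is a sequential result of the same kind. Criteria built from one-step prediction errors go back at least to Dawid (1984) and Rissanen (1986). For kernel smoothers we refer to Hart (1994), Hart and Yi (1998) and Gijbels, Pope and Wand (1999). Giraitis, Kapetanios and Price (2013) justify the rule for a number of specific models of structural change. For finitely many candidates, Zhang and Lei (2023) prove selection consistency, and Benkeser et al.\ (2018) and Ecoto, Bibaut and Chambaz (2021) prove oracle inequalities.

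The latter inequalities concern $L_n(\wh\xi_n)$, the loss that would have been incurred had the final choice been used from the start. That quantity is controlled by a martingale inequality, cf.\ Lemma~\ref{l:reduction}. The incurred loss $\wh L_n$ is a different matter, because a rule that follows the current leader may switch at the wrong moment over and over. For general loss sequences its regret can grow linearly (Cesa-Bianchi and Lugosi, 2006). Block, Rakhlin and Shetty (2024) obtain positive results for this rule under a correctly specified model and smoothed covariates; neither is available here. The usual remedy is to change the procedure, by aggregation or by restarts, as in Gu and Lafferty (2012), Baby and Wang (2019) and Wang, Goude and Yao (2026), and aggregation can achieve a smaller remainder than (\ref{main}). To our knowledge, (\ref{main}) is the first guarantee for the unmodified bandwidth rule that holds for every bounded mean.

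That random perturbations stabilize the leader is an idea of Hannan (1957) and Kalai and Vempala (2005). For non-convex losses, Agarwal, Gonen and Hazan (2019) and Suggala and Netrapalli (2020) enclose consecutive minimizers between two perturbed ones, and we borrow this device. In their work the algorithm adds an independent linear perturbation. Here nothing is added, and a suitable perturbation has to be found inside the errors. It acts monotonically only at bandwidths where the mean is not too rough. A deterministic inequality (Theorem~\ref{t:white}) shows that cross-validation confines itself to such bandwidths, whatever the mean is.

Section~\ref{s:cv} defines the procedure and lists the assumptions. Section~\ref{s:prelim} contains the deterministic part of the argument. The oracle inequality and its sharpness are proved in Section~\ref{s:oracle}, and Section~\ref{s:random} treats random time horizons. Section~\ref{s:delay} establishes (\ref{sqrtlaw}).

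\section{SEQUENTIAL CROSS-VALIDATION}\label{s:cv}

Let $K$ be a nonincreasing, Lipschitz continuous probability density on $[0,\infty)$. We assume that $J(x)=(xK(x))'$ has bounded variation and that $K(x)+|J(x)|=O(x^{-3})$ as $x\to\infty$. The one-sided exponential, Gaussian, triangular and Epanechnikov kernels qualify. Let $F$ be the distribution function of $K$, $\bar F=1-F$ and $\|K\|^2=\int K^2$. For an inverse bandwidth $\xi\ge0$ define
\begin{equation}\label{pred}
f_n(\xi)=\sum_{k=1}^{n-1}w_k(\xi)Y_{n-k},\qquad w_k(\xi)=F(k\xi)-F((k-1)\xi).
\end{equation}
The value $\xi=0$ gives the in-control prediction $0$. For $K(x)=e^{-x}$ we obtain the EWMA recursion $f_{n+1}=(1-\lambda)f_n+\lambda Y_n$, $f_1=0$, with $\lambda=1-e^{-\xi}$. Definition (\ref{pred}) differs from that of Steland (2012b) in two respects. The kernel is integrated over cells, and the smoother is started at the in-control value, as is customary for control charts, instead of being renormalized during the first observations.

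The criterion is
\[
\CV_n(\xi)=\sum_{s\le n}(Y_s-f_s(\xi))^2 ,
\]
and $\wh\xi_n$ denotes its smallest minimizer over $[0,\bar\xi]$, with $\wh\xi_0=0$. Throughout, a prime on a function of $\xi$ denotes its derivative. With $q_j(\xi)=w_j-\sum_{k\ge1}w_kw_{k+j}$, the constant $\bar\xi<\infty$ is required to satisfy
\begin{equation}\label{range}
q_1'(\xi)>0\qquad\text{for }0<\xi\le\bar\xi .
\end{equation}
By Lemma~\ref{l:q} below, every kernel admits such a $\bar\xi$. For the EWMA we have $q_1=\lambda/(2-\lambda)$, so that every $\bar\xi$ is allowed.

In Sections~\ref{s:oracle} and \ref{s:random} we impose two conditions on the errors. Here $\|\cdot\|_F$ is the Frobenius norm.
\begin{itemize}
\item[(E1)] $\{\epsilon_n,\calF_n\}$ is a martingale difference sequence with $E(\epsilon_n^2\mid\calF_{n-1})\ge\sigma_0^2>0$, and $M_p=1+\sup_n\|\epsilon_n\|_{L_p}<\infty$ for some $p\ge4$.
\item[(E2)] For every $n$ and every strictly lower triangular $n\times n$ matrix $B$, the total variation distance between the laws of $\epsilon=(\epsilon_1,\dots,\epsilon_n)^\top$ and $\epsilon+B\epsilon$ is at most $C_0\|B\|_F$.
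\end{itemize}
Condition (E2) excludes discrete errors. It holds for the usual volatility models.

\begin{lemma}\label{l:garch}
Let $\epsilon_n=\sigma_n\zeta_n$ with $\sup_nE\epsilon_n^2<\infty$. Suppose that the $\zeta_n$ are i.i.d.$(0,1)$, independent of $\calF_0$, and have a positive $C^1$ density $\varphi$ with $\int(1+x^2)\varphi'(x)^2/\varphi(x)\,dx<\infty$. Suppose that, given $\calF_0$, $\sigma_n\ge\sigma_0$ is a $C^1$ function of $\epsilon_1,\dots,\epsilon_{n-1}$ with $|\partial\sigma_n/\partial\epsilon_{n-k}|\le c_k$, for summable constants $c_k$. Then (E2) holds.
\end{lemma}

\begin{proof}
Let $g$ be the density of $\epsilon$ given $\calF_0$, and let $\psi=\varphi'/\varphi$. The vector $v=B\epsilon$ is predictable, so
\[
\ip{\nabla\log g(\epsilon)}{v}=\sum_s\sigma_s^{-1}\big[\psi(\zeta_s)v_s-(1+\zeta_s\psi(\zeta_s))\ip{\nabla\sigma_s}{v}\big]
\]
is a sum of martingale differences. Its second moment is $O(E\|v\|^2)=O(\|B\|_F^2)$. We may assume $\|B\|_F\le1/2$. For $0\le z\le1$ the matrix $B_z=B(I+zB)^{-1}$ is strictly lower triangular, $\|B_z\|_F\le2\|B\|_F$, and $\det(I+zB)=1$. Hence the total variation distance is at most
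\[
E\int|g(x+Bx)-g(x)|\,dx\le\int_0^1E|\ip{\nabla\log g(\epsilon)}{B_z\epsilon}|\,dz=O(\|B\|_F).\qedhere
\]
\end{proof}

A covariance stationary GARCH process satisfies $\sigma_n^2=a_0+\sum_{k\ge1}a_k\epsilon_{n-k}^2$ with geometrically decaying $a_k\ge0$, and one may take $c_k=\sqrt{a_k}$.

\section{PRELIMINARIES AND A WHITENING INEQUALITY}\label{s:prelim}

In this section $c,C$ denote positive constants that depend only on $K$ and $\bar\xi$ and may change from line to line. The Euclidean and the operator norm are both written $\|\cdot\|$. For $0<\xi\le\bar\xi$ the weights are nonincreasing and sum to one, and $w_k'=\int_{k-1}^kJ(\xi s)\,ds$. Therefore
\begin{equation}\label{weights}
\begin{gathered}
w_k\le\min(C\xi,1/k),\qquad w_k-w_{k+1}\le C\xi^2,\qquad c\xi\le\|w\|^2\le C\xi,\\
|w_k'|\le C,\qquad \sum_k|w_k'|\le C/\xi,\qquad \sum_k|w'_{k+1}-w_k'|\le C .
\end{gathered}
\end{equation}

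\begin{lemma}\label{l:q}
We have $\|w\|^2/\xi\to\|K\|^2$ as $\xi\downarrow0$, and $q_j'(\xi)\to K(0)-\|K\|^2>0$ as $j\xi\downarrow0$. Hence, under (\ref{range}), there are $c_0\in(0,1]$ and $c_1>0$ such that $q_j'(\xi)\ge2c_1$ whenever $0<\xi\le\bar\xi$ and either $j=1$ or $j\xi\le c_0$.
\end{lemma}

\begin{proof}
The step functions $x\mapsto w_{\lceil x/\xi\rceil}/\xi$ and $x\mapsto w'_{\lceil x/\xi\rceil}$ are cell averages of $K$ and $J$. They converge in $L_2$ to $K$ and $J$, and so do their translates by $j\xi$. This gives the first claim and $q_j'\to K(0)-2\int JK=K(0)-\|K\|^2$. The limit equals $\int K(x)(K(0)-K(x))\,dx>0$.
\end{proof}

We shall need the transfer functions
\[
\wh w_\xi=\sum_{k\ge1}w_k(\xi)z^k,\qquad A_\xi=1-\wh w_\xi,\qquad a(x)=1-\int_0^\infty K(s)e^{ixs}\,ds,\qquad a(\infty)=1,
\]
and we write $A_\xi(\omega)$ for the value at $z=e^{i\omega}$. For $\xi>0$ we have $A_\xi=(1-z)\sum_{k\ge0}\bar F(k\xi)z^k$. Since $w_1>0$, the last series has no zero in the closed unit disc. By Wiener's lemma its reciprocal has summable coefficients.

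\begin{lemma}\label{l:symbols}
Let $x>0$, $0<\xi\le\bar\xi$ and $0<\omega\le\pi$.
\begin{itemize}
\item[(i)] $|a(x)|\asymp\min(x,1)$ and $|1-a(x)|\le C/x$.
\item[(ii)] $|A_\xi(\omega)-a(\omega/\xi)|\le C\xi\,|a(\omega/\xi)|$ and $|A_\xi(\omega)|\asymp\min(\omega/\xi,1)$.
\item[(iii)] $|\wh w_\xi(\omega)|\le C\min(1,\xi/\omega)$ and $|\xi\wh w_\xi'(\omega)|\le C\min(\omega/\xi,\xi/\omega)$.
\item[(iv)] The function $G(x)=x^{-1}\int_0^x(1-|a(t)|^2)\,dt$ satisfies $G(x)\ge c/(1+x)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $a$ is continuous and vanishes only at $0$, where its derivative is nonzero. Integration by parts gives $|1-a(x)|\le2K(0)/x$.

(ii) We have $a(\omega/\xi)-A_\xi(\omega)=\int_0^\infty\xi K(\xi s)(e^{i\omega\lceil s\rceil}-e^{i\omega s})\,ds$. The bracket has modulus at most $\omega$. Its integrals over the unit cells form a geometric progression with ratio $e^{i\omega}$, so its primitive is bounded by an absolute constant. Integrating by parts, we see that the difference is at most $C\min(\omega,\xi)$. This proves the first claim, and the second one for small $\xi$. For $\xi$ bounded away from $0$, use the factorization of $A_\xi$ and compactness.

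(iii) Abel summation and (\ref{weights}) give the bounds $C\xi/\omega$. Moreover $\wh w'_\xi=(1-z)\sum_kkK(k\xi)z^k$, and $\sum_kkK(k\xi)\le C\xi^{-2}$.

(iv) By Khintchine's representation, $K$ is the mixture of the uniform densities on $[0,v]$ with mixing density $-vK'(v)$. For the uniform density on $[0,1]$, the function $1-|a(t)|^2$ is the derivative of $2(1-\cos t)/t$. Jensen's inequality therefore yields
\[
G(x)\ge\int_0^\infty\frac{2(1-\cos xv)}{(xv)^2}\,(-vK'(v))\,dv>0 .
\]
Further, $G$ is continuous and $G(0+)=1$. Finally, $1-|a|^2=2\operatorname{Re}(1-a)-|1-a|^2$, so the theorems of Dirichlet and Plancherel give $xG(x)\to\pi(K(0)-\|K\|^2)>0$ as $x\to\infty$.
\end{proof}

Fix $n$ and let $W=W_\xi$ be the $n\times n$ matrix with entries $w_{s-r}(\xi)\eins\{s>r\}$, so that $f(\xi)=W_\xi Y$. Then $\CV_n'(\xi)=-Y^\top QY$, where
\[
Q=Q_\xi=(I-W)^\top W'+W'^\top(I-W).
\]
By (\ref{weights}),
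\begin{equation}\label{norms}
\|W\|\le1,\quad \|W'\|\le C\min(1/\xi,n),\quad \|W\|_F\le C\sqrt{n\xi},\quad \|W'\|_F+\|Q\|_F\le C\sqrt{n/\xi}.
\end{equation}

The next result holds for arbitrary data. It says that cross-validated residuals have no more low-frequency energy than white noise of the same total energy, up to a constant factor and in a weighted sense.

\begin{theorem}\label{t:white}
Let $y\in\R^n$, let $u$ minimize $\|(I-W_\xi)y\|$ over $[0,\bar\xi]$, and put $e=(I-W_u)y$. Let $\Pi(d\omega)=\pi^{-1}|\sum_se_s\exp(is\omega)|^2d\omega$ on $(0,\pi]$. For $\xi\in[u,\bar\xi]$, $\xi>0$, put $\rho^2=\xi\log(2\bar\xi/\xi)\|y\|^2$. Then
\begin{align}
\int\min(1,\xi/\omega)\,\Pi(d\omega)&\le C\rho^2,\label{white1}\\
\|W_\xi'y\|+\|Q_\xi y\|&\le C\rho/\xi,\label{white2}\\
\sum_{s\le n}\sup_{\eta\le\xi}(W_\eta y)_s^2&\le C(1+n\xi)^6\rho^2.\label{white3}
\end{align}
\end{theorem}

\begin{proof}
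The total mass of $\Pi$ is $\|e\|^2$, which is at most $\|y\|^2$ because $W_0=0$. Lower triangular Toeplitz matrices multiply like their power series. If such a matrix $\Gamma$ belongs to a series $\phi$ with real summable coefficients, then $\Gamma e$ and $\Gamma^\top e$ are restrictions of convolutions, so Parseval's identity gives
\begin{equation}\label{parseval}
\max(\|\Gamma e\|^2,\|\Gamma^\top e\|^2)\le\int|\phi|^2\,d\Pi .
\end{equation}

To prove (\ref{white1}) we may assume that $\xi$ is below a small constant. Put $\theta=b\xi<\bar\xi$, where $b\ge1$ is a large constant chosen below. For $\eta\in[\theta,\bar\xi]$, the minimality of $u$, (\ref{parseval}) and Lemma~\ref{l:symbols}(i),(ii) yield
\[
\|e\|^2\le\|(I-W_\eta)y\|^2\le\int\Big|\frac{A_\eta}{A_u}\Big|^2d\Pi
\le\int\frac{|a(\omega/\eta)|^2}{|a(\omega/u)|^2}\,\Pi(d\omega)+C\eta\|e\|^2 .
\]
Integrate against $\theta\eta^{-2}d\eta$ over $[\theta,\bar\xi]$. This measure has mass $1-\theta/\bar\xi$, and $\int_\theta^\infty|a(\omega/\eta)|^2\theta\eta^{-2}d\eta=1-G(\omega/\theta)$. We obtain
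\[
\int\Big(1-\frac{1-G(\omega/\theta)}{|a(\omega/u)|^2}\Big)\Pi(d\omega)\le C\theta\log(2\bar\xi/\theta)\|e\|^2 .
\]
Thus it suffices to choose $b$ such that
\begin{equation}\label{pointwise}
(1-G(x))/|a(t)|^2\le1-c\min(1,1/x)\qquad\text{for }0<x,\ \ bx\le t\le\infty .
\end{equation}
Since $1-G(x)\le Cx^2$, the left side is at most $C\max(b^{-2},x^2)$. Fix $x_1>0$ such that this is at most $1/2$ for $x\le x_1$ and all large $b$. For $x>x_1$, Lemma~\ref{l:symbols} gives $1-G(x)\le1-c/x$ and, if $b$ is large, $|a(t)|^{-2}\le1+C/(bx)$, with $c$ and $C$ independent of $b$. Taking also $b\ge2C/c$ proves (\ref{pointwise}).

By Lemma~\ref{l:symbols} and $u\le\xi$, the three series $\xi\wh w_\xi'/A_u$, $(\wh w_\xi-\wh w_u)/A_u$ and $\xi\wh w_\xi'$ have modulus at most $C\min(1,\xi/\omega)$. Hence (\ref{parseval}) and (\ref{white1}) show that $\xi W'_\xi y$, $(W_\xi-W_u)y$ and $\xi W_\xi'^\top e$ have norm at most $C\rho$. Now (\ref{white2}) follows from (\ref{norms}) and
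\[
Q_\xi y=(I-W_\xi)^\top W_\xi'y+W_\xi'^\top\big[e-(W_\xi-W_u)y\big].
\]

For (\ref{white3}), let $\Sigma$ be the matrix that forms partial sums. It belongs to $\sum_{k<n}z^k$, whose squared modulus is at most $C\min(n^2,n/\omega)$. So (\ref{white1}) gives $\xi\|\Sigma e\|\le C(1+n\xi)\rho$. The vector $W_uy$ arises from $\Sigma e$ through the series $(1-z)\wh w_u/A_u$, whose modulus is at most $Cu$. Since $y=e+W_uy$ and $\|\Sigma\|\le n$, the vector $U=\Sigma y$ satisfies $\|U\|\le C(1+n\xi)\|\Sigma e\|$. Finally, with $U_0=0$, Abel summation and (\ref{weights}) give
\[
\sup_{\eta\le\xi}|(W_\eta y)_s|\le C\xi|U_{s-1}|+C\xi^2\sqrt n\,\|U\| .
\]
Squaring and summing over $s$ completes the proof.
\end{proof}

\section{THE ORACLE INEQUALITY FOR SEQUENTIAL CROSS-VALIDATION}\label{s:oracle}

Assume (\ref{model}), (\ref{range}), (E1) and (E2). Fix a horizon $T\ge3$ and put
\[
\Lambda=pM_pT^{1/p}\log T .
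\]
Constants $c,C$ may now also depend on $\bar\mu$, $\sigma_0$ and $C_0$, but not on $T$, $p$ or the sequence $\{\mu_n\}$. We write $x\prec y$ if $x\le C\Lambda^\kappa y$ for some absolute constant $\kappa$, and $x=O_\prec(y)$ if $|x|\prec y$. Until Theorem~\ref{t:main} we assume $\Lambda\le T$. Vectors and matrices have dimension $n$ unless stated otherwise.

\subsection{Reduction to the Cost of Switching}

Define the cost of the update at time $n+1$ by
\[
r_n=\CV_{n+1}(\wh\xi_n)-\CV_{n+1}(\wh\xi_{n+1})\ge0 .
\]
The standard telescoping argument for following the leader gives
\begin{equation}\label{telescope}
\sum_{s\le t}(Y_s-\wh f_s)^2=\CV_t(\wh\xi_t)+\sum_{n<t}r_n .
\end{equation}
Let $\Theta=\{2^{-j}\bar\xi:1\le2^j\le T\}$. For $\theta\in\Theta$ let $\wh f^\theta$ denote the predictions obtained when $\CV_n$ is minimized over $[0,\theta]$ only. Let $B_m$ be the strictly lower triangular matrix with entries $\eins\{1\le s-r\le m\}$.

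\begin{lemma}\label{l:good}
There is an event $\calG$ with $P(\calG^c)\le CT^{-10}$ on which the following hold for all $n,m\le T$, $\xi\in[0,\bar\xi]$ and $\theta\in\Theta$.
\begin{itemize}
\item[(G1)] $|\epsilon_n|\prec1$ and $\|\epsilon\|^2\ge\sigma_0^2n-O_\prec(\sqrt n)$.
\item[(G2)] $|\ip v\epsilon|\prec\|v\|+1/T$ if $v$ is a row of $W$, $W'$, $Q$ or $B_m$, or one of the vectors $B_m^\top Q\mu$ and $W^\top(I-W)\mu$.
\item[(G3)] $|\epsilon^\top\Gamma\epsilon-\sum_s\Gamma_{ss}\epsilon_s^2|\prec\|\Gamma\|_F+1$ for $\Gamma=W^\top W$ and $\Gamma=B_m^\top Q$.
\item[(G4)] $|\ip g\epsilon|\prec\|g\|+1$ for $g=f(\xi)$, $f(\xi)-\mu$, $\wh f-\mu$ and $\wh f^\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
For martingale differences $d_s$ and $r\ge2$ one has $\|\sum d_s\|_{L_r}\le r\|(\sum d_s^2)^{1/2}\|_{L_r}$ (Burkholder, 1988). Hence the linear forms in (G2) have $L_p$-norm at most $\Lambda\|v\|$. Applied twice, the inequality bounds the $L_{p/2}$-norm of the form in (G3) by $C\Lambda^2\|\Gamma\|_F$. Likewise, $\sum_{s\le n}(\epsilon_s^2-E(\epsilon_s^2|\calF_{s-1}))$ has $L_{p/2}$-norm at most $C\Lambda^2\sqrt n$. The sequences in (G4) are predictable, so for each $j\ge0$
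\[
\Big\|\sum_{s\le n}\epsilon_sg_s\eins\Big\{\sum_{i\le s}g_i^2\le4^j\Big\}\Big\|_{L_p}\le p2^j\Big\|\max_{s\le T}|\epsilon_s|\Big\|_{L_p}\le\Lambda2^j .
\]
Given (G1) we have $\|g\|\prec\sqrt T$, so only $O(\log T)$ values of $j$ are needed. By Markov's inequality, a variable exceeds $\Lambda^{2k}$ times its $L_{p/2}$-norm with probability at most $T^{-k}$. A union bound gives all claims for $\xi$ in a grid whose mesh is a fixed negative power of $T$. The entries of $W$, $W'$ and $Q$ are Lipschitz in $\xi$ with constant $CT^3$, so by (G1) the claims extend to all $\xi$.
\end{proof}

\begin{lemma}\label{l:reduction}
On $\calG$ we have, for all $n\le T$,
\[
L_n(\wh\xi_n)+n\wh\xi_n\prec1+L_n^*,\qquad |\wh L_n-L_n^*|\le2\sum_{s<n}r_s+O_\prec\big(1+\sqrt{L_n^*}\big).
\]
\end{lemma}

\begin{proof}
By (G4), $\CV_n(\xi)=\|\epsilon\|^2+L_n(\xi)+O_\prec(1+\sqrt{L_n(\xi)})$. Comparing $\wh\xi_n$ with a minimizer of $L_n$ and solving a quadratic inequality gives $\sqrt{L_n(\wh\xi_n)}\le\sqrt{L_n^*}+O_\prec(1)$, and then
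\[
\CV_n(\wh\xi_n)=\|\epsilon\|^2+L_n^*+O_\prec(1+\sqrt{L_n^*}).
\]
Also $\|Y-\wh f\|^2=\|\epsilon\|^2+\wh L_n+O_\prec(1+\wh L_n^{1/2})$. The second claim follows from (\ref{telescope}) and $\wh L_n^{1/2}\le\sqrt{L_n^*}+|\wh L_n-L_n^*|^{1/2}$.

It remains to bound $n\wh\xi_n$. With $d=(I-W)\mu$, (G2) gives
\[
L_n(\xi)=\|d\|^2-2\ip{W^\top d}\epsilon+\|W\epsilon\|^2\ge\|W\epsilon\|^2-O_\prec(1).
\]
The diagonal entries of $W^\top W$ fall short of $\|w\|^2$ by a total of at most $\sum_kkw_k^2\le1$. Hence (G1) and (G3) give $\|W\epsilon\|^2\ge cn\xi-O_\prec(1+\sqrt{n\xi})$. It follows that $n\xi\prec1+L_n(\xi)$ for every $\xi$.
\end{proof}

We estimate the $r_n$ according to the size of $v_n=\max(\wh\xi_n,\wh\xi_{n+1})$.

\subsection{Switches Between Large Bandwidths}

\begin{lemma}\label{l:large}
Let $\theta\in\Theta$ and $N\ge1$ satisfy $N\theta\prec1$. Then on $\calG$, for all $t\le T$,
\[
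\sum_{n<\min(t,2N)}r_n\eins\{v_n\le\theta\}\prec1+\sqrt{L_t^*}.
\]
\end{lemma}

\begin{proof}
Let $\tau-1$ be the largest index in the sum with $v_{\tau-1}\le\theta$, and work in dimension $\tau$. If $v_n\le\theta$, then $r_n$ equals the corresponding cost of the procedure restricted to $[0,\theta]$. All costs of that procedure are nonnegative. So by (\ref{telescope}) the sum is at most $\|Y-\wh f^\theta\|^2-\|Y-f\|^2$, where $f=f(\wh\xi_\tau)$. Since $\wh\xi_\tau\le\theta$, we may apply (\ref{white3}) with $y=Y$ and $\xi=\theta$, which gives $\|\wh f^\theta\|+\|f\|\prec1$. By (G4), the sum is therefore at most
\[
\|\wh f^\theta\|^2+2\ip{\mu+\epsilon}{f-\wh f^\theta}\prec1+\|\mu\|\le1+\|f\|+\sqrt{L_\tau(\wh\xi_\tau)} .
\]
Now use Lemma~\ref{l:reduction} and $L_\tau^*\le L_t^*$.
\end{proof}

\subsection{Switches Involving a Smaller Bandwidth}

We first show that the mean is regular at every bandwidth below the selected ones.

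\begin{lemma}\label{l:regular}
There are non-random $\xi_n^\circ\in[0,\bar\xi]$, $n<T$, such that in dimension $n$
\begin{equation}\label{regular}
\|W_\xi'\mu\|+\|Q_\xi\mu\|\prec\sqrt{n/\xi}\qquad\text{for }\xi_n^\circ<\xi\le\bar\xi,
\end{equation}
and such that $\min(\wh\xi_n,\wh\xi_{n+1})\ge\xi_n^\circ$ on $\calG$.
\end{lemma}

\begin{proof}
We claim that on $\calG$ the inequality in (\ref{regular}) holds for all $\xi>\wh\xi_n$. For $\xi\le T^{-2}$ it follows from $\|W'\|\le Cn$. For larger $\xi$, apply (\ref{white2}) to $y=Y$, and note that $\|W'\epsilon\|+\|Q\epsilon\|\prec\sqrt{n/\xi}$ by (G2) and (\ref{norms}).

In the same way, the inequality holds in dimension $n+1$ for $\xi>\wh\xi_{n+1}$. Passing to dimension $n$ does not increase $\|W'\mu\|$. It changes $Q\mu$ by $(W'\mu)_{n+1}g_1+((I-W)\mu)_{n+1}g_2$, where $g_1$ and $g_2$ are the last rows of $I-W$ and $W'$. Since $\|g_1\|\le2$ and $\|g_2\|\le C\xi^{-1/2}$, the inequality persists.

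Fix the factor $C\Lambda^\kappa$ obtained in this way, and let $\xi_n^\circ$ be the smallest number for which (\ref{regular}) holds with this factor.
\end{proof}

The following lemma is the core of the proof.

\begin{lemma}\label{l:small}
There is a number $H$ with $1+2\bar\xi\le H\prec1$ such that, for all $N\ge1$ and $\theta\in\Theta$ with $N\theta>H$, the variable
\[
X_{N,\theta}=\eins_\calG\sum_{N\le n<\min(2N,T)}r_n\eins\{\theta/2<v_n\le\theta\}
\]
satisfies $EX_{N,\theta}\prec\sqrt{N\theta}$.
\end{lemma}

\begin{proof}
Fix $n$ in the range of summation. By Lemma~\ref{l:regular} we may assume $\xi_n^\circ<\theta$, and we need only consider outcomes for which $\wh\xi_n$ and $\wh\xi_{n+1}$ lie in the non-random interval $\calI=[\xi_n^\circ,\theta]$. Let $m=\max(1,\lfloor c_0/\theta\rfloor)$, so that $m\asymp1/\theta$ and $m\le N$. With $B=B_m$ define
\[
\CV^z(\xi)=\|(I-W_\xi)(\mu+\epsilon+zB\epsilon)\|^2 ,
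\]
and let $u_z$ be the smallest minimizer of $\CV^z$ over $\calI$. For $z>0$ the perturbation adds positive autocorrelation to the errors, which should favor a smaller bandwidth.

\emph{Step 1: monotonicity.} Let $\xi_n^\circ<\xi\le\theta$ and $|z|\le(nm)^{-1/2}$. We have
\[
-\tfrac12\,\partial_z\partial_\xi\CV^z(\xi)=\epsilon^\top B^\top Q\epsilon+\ip{B^\top Q\mu}\epsilon+z\ip{B\epsilon}{QB\epsilon}.
\]
On $\calG$ the second term is $O_\prec(m\sqrt{n/\xi})$, by (G2), (\ref{regular}) and $\|B\|\le m$. Since $B$ and $W'$ commute, the third term has modulus at most $4|z|\,\|B\epsilon\|\,m\|W'\epsilon\|\prec m\sqrt{n/\xi}$. By (G3), the same bound holds for the off-diagonal part of the first term. For the diagonal part, note that $(B^\top Q)_{ss}=\sum_{j=1}^{\min(m,n-s)}Q_{s+j,s}$ and
\[
Q_{s+j,s}=w_j'-\sum_{k=1}^{n-s-j}(w_kw_{k+j})'=q_j'(\xi)+O\big(\bar F((n-s-j)\xi)\big).
\]
Thus $|(B^\top Q)_{ss}|\le Cm$ for all $s$. By Lemma~\ref{l:q}, $(B^\top Q)_{ss}\ge c_1m$ except for at most $\min(n,C/\xi)\le C\sqrt{n/\xi}$ indices $s$. Using (G1), we conclude that on $\calG$
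\[
-\tfrac12\,\partial_z\partial_\xi\CV^z(\xi)\ge c_2mn-O_\prec(m\sqrt{n/\xi}),\qquad c_2=c_1\sigma_0^2 .
\]
If $\xi_1<\xi_2$ and $\xi_2\ge\theta/4$, then $\int_{\xi_1}^{\xi_2}\xi^{-1/2}d\xi\le4\theta^{-1/2}(\xi_2-\xi_1)$. As $n\theta>H$, a sufficiently large $H\prec1$ therefore ensures that on $\calG$
\begin{equation}\label{monotone}
\partial_z\big[\CV^z(\xi_2)-\CV^z(\xi_1)\big]\le-c_2mn\,(\xi_2-\xi_1)
\end{equation}
for all $\xi_1<\xi_2$ in $\calI$ with $\xi_2\ge\theta/4$ and all $|z|\le(nm)^{-1/2}$.

\emph{Step 2: the slope of the new loss.} Let $\ell=\CV_{n+1}-\CV_n=(Y_{n+1}-f_{n+1})^2$ and define the non-random function
\[
\beta_n(\xi)=\Big(|(W_\xi'\mu)_{n+1}|+\min(1/\xi,T)^{1/2}\Big)\eins\{\xi_n^\circ<\xi\le\bar\xi\}.
\]
By (G1) and (G2), there is $H_1\prec1$ such that $|\ell'|\le H_1\beta_n$ on $(\xi_n^\circ,\bar\xi]$ whenever $\calG$ occurs. Let $\beta_n^*(x)$ be the supremum of the averages of $\beta_n$ over intervals containing $x$. Then on $\calG$
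\begin{equation}\label{slope}
|\ell(\xi_2)-\ell(\xi_1)|\le H_1\beta_n^*(x)(\xi_2-\xi_1)\qquad\text{for }\xi_1\le x\le\xi_2\text{ in }\calI .
\end{equation}

\emph{Step 3: crossing a level.} Fix $x>\theta/4$ in the interior of $\calI$. Write $u=\min(\wh\xi_n,\wh\xi_{n+1})$ and $v=v_n$, and let $\mathcal E_x=\calG\cap\{u<x<v\le\theta\}$. We claim that
\begin{equation}\label{crossing}
P(\mathcal E_x)\prec\beta_n^*(x)\sqrt{\theta/N}.
\end{equation}
Put $z=2H_1\beta_n^*(x)/(c_2mn)$. If $z>(nm)^{-1/2}$, the claim is trivial, so suppose otherwise. On $\mathcal E_x$, each of $u$ and $v$ minimizes $\CV^0$ or $\CV^0+\ell$ over $\calI$. For $\xi\le x$ in $\calI$, (\ref{slope}) thus gives $\CV^0(v)-\CV^0(\xi)\le H_1\beta_n^*(x)(v-\xi)$, and (\ref{monotone}) gives $\CV^z(v)<\CV^z(\xi)$. Hence $u_z>x$. In the same way $\CV^{-z}(u)<\CV^{-z}(\xi)$ for $\xi\ge x$ in $\calI$, so that $u_{-z}<x$. Moreover, (\ref{monotone}) shows that $u_{-z}>x$ implies $u_z>x$ everywhere on $\calG$. Therefore
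\[
\eins_{\mathcal E_x}\le\eins\{u_z>x\}-\eins\{u_{-z}>x\}+\eins_{\calG^c}.
\]
Now $u_z$ and $u_{-z}$ are the same measurable function of $\epsilon+zB\epsilon$ and $\epsilon-zB\epsilon$, respectively. So (E2) yields $P(\mathcal E_x)\le2C_0z\sqrt{nm}+CT^{-10}$. This proves (\ref{crossing}), because $\beta_n^*(x)\ge c$ and $\theta/N\ge T^{-2}$.

\emph{Step 4: summation.} Since $\wh\xi_n$ minimizes $\CV_n$, we have $r_n\le|\ell(v)-\ell(u)|$. If $v>\theta/2$, at least half of the interval $(u,v)$ lies above $\theta/4$. Averaging (\ref{slope}) over that part gives
\[
\eins_\calG\,r_n\eins\{\theta/2<v_n\le\theta\}\le2H_1\int_{\max(\theta/4,\,\xi_n^\circ)}^\theta\beta_n^*(x)\eins_{\mathcal E_x}\,dx .
\]
By (\ref{crossing}) and the Hardy--Littlewood inequality $\int(\beta_n^*)^2\le C\int\beta_n^2$,
\[
EX_{N,\theta}\prec\sqrt{\theta/N}\int_0^{\bar\xi}\sum_n\beta_n(\xi)^2\,d\xi .
\]
For fixed $\xi$, apply (\ref{regular}) to the largest $n$ in the sum with $\xi_n^\circ<\xi$. This bounds the sum of the squares $(W'_\xi\mu)_{n+1}^2$ that occur, except for the last one, by $O_\prec(N/\xi)$. The last one is at most $C\min(1/\xi,N)^2\le CN/\xi$. Since also $\beta_n\le CT$, we get $\sum_n\beta_n(\xi)^2\prec N\min(1/\xi,T^2)$. The integral of this bound is $O_\prec(N)$, which completes the proof.
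\end{proof}

\subsection{The Main Result and Its Sharpness}

\begin{theorem}\label{t:main}
Assume (\ref{model}), (\ref{range}), (E1) and (E2), and let $\Lambda=pM_pT^{1/p}\log T$. There are an absolute constant $\kappa$ and a constant $C=C(K,\bar\xi,\bar\mu,\sigma_0,C_0)$ such that for all $T\ge3$
\begin{equation}\label{oracle}
E\max_{n\le T}\frac{|\wh L_n-L_n^*|}{1+\sqrt{L_n^*}}\le C\Lambda^\kappa .
\end{equation}
Further, with $R_T^*=\min_\xi EL_T(\xi)$,
\begin{equation}\label{oraclerisk}
E\wh L_T\le R_T^*+C\Lambda^\kappa\big(1+\sqrt{R_T^*}\big).
\end{equation}
\end{theorem}

\begin{proof}
All losses up to time $T$ are at most $CT(1+\max_{s\le T}\epsilon_s^2)$, a variable with $L_2$-norm at most $CT\Lambda^2$. This settles the case $\Lambda>T$. For $\Lambda\le T$ it shows that $\calG^c$ contributes $O_\prec(1)$ to both expectations.

For $N=1,2,4,\dots$ below $T$, let $\theta_N$ be the largest $\theta\in\Theta$ with $N\theta\le H$. It exists because $H\ge2\bar\xi$. Fix $t\le T$ and work on $\calG$. By Lemma~\ref{l:large}, the indices $n\in[N,2N)$ with $n<t$ and $v_n\le\theta_N$ contribute $O_\prec(1+\sqrt{L_t^*})$ to $\sum_{n<t}r_n$. Each remaining index $n<t$ of this block has $\theta/2<v_n\le\theta$ for some $\theta\in\Theta$ with $N\theta>H$. By Lemma~\ref{l:reduction}, this can happen only if $N\theta\prec1+L_t^*$. Hence
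\[
\max_{t\le T}\frac{\sum_{n<t}r_n}{1+\sqrt{L_t^*}}\prec1+\sum_{N,\theta:\,N\theta>H}\frac{X_{N,\theta}}{\sqrt{N\theta}} .
\]
There are $O(\log^2T)$ pairs $(N,\theta)$, so Lemmas~\ref{l:small} and \ref{l:reduction} give (\ref{oracle}).

On $\calG$, (G2) gives $L_T(\xi)\prec1+\|(I-W)\mu\|^2+\sigma_0^2\|W\|_F^2\le1+EL_T(\xi)$, and hence $L_T^*\prec1+R_T^*$. Together with $EL_T^*\le R_T^*$ and (\ref{oracle}), this yields (\ref{oraclerisk}).
\end{proof}

\begin{remark}\label{r:main}
\begin{itemize}
\item[(i)] If $M_p=O(p^\alpha)$ for some $\alpha$, as for Gaussian or exponential tails, the choice $p=4\log T$ makes $\Lambda^\kappa$ a power of $\log T$. Under finitely many moments it is a power of $T$ whose exponent is $O(1/p)$. We have not tried to optimize $\kappa$.
\item[(ii)] Let $\mu_n=g(n/T)$, where $g(0)=0$ and $g$ is H\"older continuous of order $\beta\le1$. Then $EL_T(\xi)=O(T(T\xi)^{-2\beta}+T\xi)$. For light-tailed errors, (\ref{oraclerisk}) gives $E\wh L_T/T=O(T^{-2\beta/(2\beta+1)})$. The procedure thus adapts to the classical minimax rate with no logarithmic loss.
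\end{itemize}
\end{remark}

Since $L_n^*\le L_n(0)\le\bar\mu^2n$, the next result shows that $\sqrt{L_n^*}$ cannot be replaced by a smaller power of $L_n^*$, for any kernel.

\begin{theorem}\label{t:sharp}
Let the errors be i.i.d.\ $N(0,\sigma^2)$. There are $\bar\mu,c>0$ such that, for all large $n$, some mean sequence bounded by $\bar\mu$ satisfies $P(\wh L_n-L_n^*\ge\sqrt n)\ge c$.
\end{theorem}

\begin{proof}
We first construct a mean for which two bandwidths are tied. Fix $\omega\in(0,\pi)$ with $|A_{\bar\xi}(\omega)|<1$, and let $z=e^{i\omega}$ and $d_k=w_k-w_{k+1}$. Then $(1-z)\wh w_\xi=w_1z-\sum_kd_kz^{k+1}$. As $\xi\to0$, the last sum is $o(\xi)$ by Abel summation, because $d_1=O(\xi^2)$ and $\sum_k|d_k-d_{k+1}|\le\xi\int|K'(x)-K'(x+\xi)|\,dx$. Hence $\operatorname{Re}\wh w_\xi(\omega)=-K(0)\xi/2+o(\xi)$, and $|A_\xi(\omega)|>1$ for small $\xi>0$. The function $(1-|A_\xi(\omega)|^2)/\|w(\xi)\|^2$ therefore attains a positive maximum, say $\sigma^2/\alpha^2$ with $\alpha>0$, at some $\xi_*\in(0,\bar\xi]$. It follows that
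\[
\Delta(\xi)=\sigma^2\|w(\xi)\|^2+\alpha^2(|A_\xi(\omega)|^2-1)\ge0,\qquad\Delta(0)=\Delta(\xi_*)=0 .
\]

Let $g_s=\sqrt2\cos(\omega s)$ and $\mu=\alpha g$. By Abel summation, $((I-W)\mu)_s$ is a sinusoid of amplitude $\sqrt2\alpha|A_\xi(\omega)|$ plus a term $O(w_s)$, and $W'$ and $W'^\top$ map such sinusoids to vectors with bounded entries. Consequently, uniformly in $\xi$,
\[
E[\CV_n(\xi)-\CV_n(0)]=n\Delta(\xi)+O(1),\qquad
\operatorname{Var}\CV_n'(\xi)=2\sigma^4\|Q\|_F^2+4\sigma^2\|Q\mu\|^2=O(n/\xi).
\]
Since $\xi^{-1/2}$ is integrable, $\sup_\xi|\CV_n(\xi)-\CV_n(0)-n\Delta(\xi)|=O_P(\sqrt n)$. Integrating the derivative also gives $E\sup_\xi f_s(\xi)^2=O(1)$, so that $\ip{\wh f}\epsilon$ and $\ip{f(\xi_*)}\epsilon$ are $O_P(\sqrt n)$. By (\ref{telescope}) we conclude that
\begin{equation}\label{tie}
\wh L_n-L_n(\xi)\ge-O_P(\sqrt n)\qquad\text{for }\xi\in\{0,\xi_*\}.
\end{equation}
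Further, $\ip g{f(\xi_*)}/n$ tends in probability to $2b:=\alpha\operatorname{Re}\wh w_{\xi_*}(\omega)$, which is positive because $|A_{\xi_*}(\omega)|<1$.

Keep the data fixed and evaluate the losses at $\mu^\pm=\mu\pm kg/\sqrt n$ instead of $\mu$. This adds $\mp2k\ip g{\wh f-f(\xi)}/\sqrt n$ to the left side of (\ref{tie}). If $\ip g{\wh f}\le bn$, take $\mu^+$ and $\xi=\xi_*$; otherwise take $\mu^-$ and $\xi=0$. In both cases at least $(2kb-o_P(1))\sqrt n$ is added. So for a large constant $k$ and all large $n$ there is a sign such that the set $\mathcal E$ of data for which $\wh L_n-L_n^*\ge\sqrt n$, with the losses evaluated at $\mu^\pm$, has $P_\mu(\mathcal E)\ge1/3$. By the Cauchy--Schwarz inequality, $P_\mu(\mathcal E)^2\le P_{\mu^\pm}(\mathcal E)\exp(2k^2/\sigma^2)$, which proves the theorem.
\end{proof}

\section{RANDOM TIME HORIZONS}\label{s:random}

Limit theorems in the tradition of Anscombe (1952) require a random horizon $\tau_a$ to be asymptotically proportional to $a$. No such condition is needed here.

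\begin{corollary}\label{c:random}
In addition to the assumptions of Theorem~\ref{t:main}, let $M_p\le C_1p^\alpha$ for all $p\ge4$. Then (\ref{main}) holds with $\kappa'=\kappa(\alpha+2)+2$ and a random variable $Z$ whose expectation is bounded uniformly over all means satisfying (\ref{model}). In particular, let $\tau_a\ge3$ be any integer-valued random variables, which may depend on the whole data sequence. Then
\[
\frac{L^*_{\tau_a}}{(\log\tau_a)^{2\kappa'}}\stackrel P\to\infty\qquad\text{implies}\qquad\frac{\wh L_{\tau_a}}{L^*_{\tau_a}}\stackrel P\to1 .
\]
\end{corollary}

\begin{proof}
Let $Z_j$ be the maximum in (\ref{oracle}) for $T=2^j$, $j\ge2$. With $p=4\log T$ we get $EZ_j=O(j^{\kappa(\alpha+2)})$. Take for $Z$ a constant multiple of $\sum_jj^{-\kappa'}Z_j$. The last claim follows on dividing (\ref{main}) by $L_n^*$.
\end{proof}

Some growth of $L^*$ must be assumed for the ratio to converge, since $L_n^*=0$ when $\mu\equiv0$.

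\section{A SQUARE-ROOT LAW FOR THE DETECTION DELAY}\label{s:delay}

We now turn to the change-point model $\mu_n=\delta\eins\{n>\nu\}$ and the detector
\[
S_\nu=\inf\{n>n_0:\wh f_n>c_\nu\}.
\]
We let $\nu\to\infty$. As in Steland (2012b), the start of monitoring is of the same order as the change-point: $s_0\nu\le n_0\le\nu$ for a fixed $s_0>0$. The shift $\delta\in(0,\bar\mu]$ may depend on $\nu$. Define
\[
\chi(v)=2\int_0^1s\,\bar F(vs)K(vs)\,ds,\qquad v\ge0 .
\]
This function is continuous and decreases strictly from $K(0)$ to $0$. For $\gamma\in[0,1)$ let $v_\gamma$ be the solution of $F(v)=\gamma$, and put $x_\gamma=\sigma\|K\|/\sqrt{\chi(v_\gamma)}$. In particular, $x_0=\sigma\|K\|/\sqrt{K(0)}$.

\begin{theorem}\label{t:delay}
Let $\{\epsilon_n\}$ be a strictly stationary ergodic martingale difference sequence with $E\epsilon_1^2=\sigma^2>0$ and $E\epsilon_1^4<\infty$. Suppose that $\delta\sqrt\nu\to\infty$, $c_\nu\sqrt\nu\to\infty$ and $c_\nu/\delta\to\gamma\in[0,1)$. Then
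\[
\frac{S_\nu-\nu}{\sqrt\nu/\delta}\stackrel P\to x_\gamma .
\]
In particular, the probability of a false alarm tends to zero.
\end{theorem}

\begin{proof}
Put $D=\sqrt\nu/\delta$, so that $D\to\infty$ and $\delta^2D=\nu/D\to\infty$. Fix $X>x_\gamma$ and let $N=\nu+\lceil XD\rceil$. Constants may now depend on $X$, $s_0$ and the law of the errors. Write $f=f^\mu+f^\epsilon$ with $f^\mu=W\mu$ and $f^\epsilon=W\epsilon$, and let an index $n$ on norms and inner products indicate the dimension. Since $f^\mu_{\nu+k+1}=\delta F(k\xi)$,
\begin{equation}\label{decomp}
\CV_n(\xi)-\CV_n(0)=\|f^\epsilon\|_n^2-\delta^2\sum_{0\le k<n-\nu}\big(1-\bar F(k\xi)^2\big)-2\ip{\mu-f^\mu}{f^\epsilon}_n-2\ip f\epsilon_n .
\end{equation}

\emph{Step 1: remainders.} Call a random function $R$ negligible if $E\sup_{\xi\le\theta}|R(\xi)|\le C\sqrt{\nu\theta}$ for all $\theta\le\bar\xi$. Summing over dyadic $\theta$ shows that then $|R(\xi)|\le O_P(1)(1+\nu\xi)^{3/4}$, uniformly in $\xi$.

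We have $f(0)=0$ and $\|\partial_\xi f_s^\epsilon\|_{L_4}\le C\xi^{-1/2}$, hence $E\sup_{\xi\le\theta}|f_s^\epsilon|\le C\sqrt\theta$. Since $\delta(N-\nu)\le C\sqrt\nu$, the function $\max_{n\le N}|\ip{\mu-f^\mu}{f^\epsilon}_n|$ is negligible. Next, $\|W'\mu\|_N\le\delta(N-\nu)\|w'\|\le C\sqrt{\nu/\xi}$. Doob's inequality therefore gives $E\max_{n\le N}|\partial_\xi\ip f\epsilon_n|\le C\sqrt{\nu/\xi}$, and so $\max_{n\le N}|\ip f\epsilon_n|$ is negligible.

Finally, for each fixed $n\le N$ the function $\|f^\epsilon\|_n^2-\|w\|^2\|\epsilon\|_n^2$ is negligible. Indeed, the derivative of its off-diagonal part has $L_2$-norm at most $C\|W'\|_F\le C\sqrt{\nu/\xi}$. Its diagonal part is at most $\sum_s\epsilon_s^2w_{n-s+1}$ in modulus, and $w_k\le C\sqrt{\xi/k}$. As $\|f^\epsilon\|_n$ increases with $n$, we need this only for $n\in\{n_0,\nu,N\}$, where $\|\epsilon\|_n^2/n\to\sigma^2$ by ergodicity.

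\emph{Step 2: the silent phase.} The left side of (\ref{decomp}) is nonpositive at $\wh\xi_n$. So with probability tending to one, for all $n_0\le n\le N$,
\[
c\,\nu\wh\xi_n\le\delta^2(n-\nu)_++O_P(1)(1+\nu\wh\xi_n)^{3/4}.
\]
Hence $\max_{n_0\le n\le\nu}\nu\wh\xi_n=O_P(1)$, and there is a constant $y_0$ such that $\max_{n_0\le n\le N}\wh\xi_n\le y_0/D$ with probability tending to one.

Let $x<x_0$, $\nu\le n\le\nu+xD$ and $\xi\le y_0/D$. By $1-\bar F(s)^2\le2K(0)s$ and Lemma~\ref{l:q}, the right side of (\ref{decomp}) is at least
\[
\big(\sigma^2\|K\|^2-K(0)x^2-o_P(1)\big)\nu\xi-O_P(1)(1+\nu\xi)^{3/4},
\]
and $\sigma^2\|K\|^2>K(0)x^2$. Thus $\nu\wh\xi_n=O_P(1)$, uniformly in $n_0\le n\le\nu+xD$. By Abel summation, $|f_{n+1}(\xi)|\le C\xi\max_{j\le N}|\sum_{s\le j}Y_s|=\xi\,O_P(\sqrt\nu)$. It follows that
\begin{equation}\label{silent}
\max_{n_0\le n\le\nu+xD}|\wh f_{n+1}|=O_P(\nu^{-1/2})\qquad\text{for every }0\le x<x_0 .
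\end{equation}

\emph{Step 3: the response.} Let $n=\nu+\lfloor xD\rfloor$. By (\ref{decomp}) and Step 1, uniformly in $x\in[0,X]$ and $y\in[0,y_0]$,
\[
\frac D\nu\big(\CV_n(y/D)-\CV_n(0)\big)\stackrel P\to\Psi_x(y)=\sigma^2\|K\|^2y-\int_0^x\big(1-\bar F(ys)^2\big)\,ds .
\]
We have $\partial_y\Psi_x(y)=\sigma^2\|K\|^2-x^2\chi(xy)$. So $\Psi_x$ has a unique minimizer $y(x)$ on $[0,\infty)$, and it is continuous in $x$. It vanishes for $x\le x_0$, while $xy(x)=\chi^{-1}(\sigma^2\|K\|^2/x^2)$ for $x>x_0$. Enlarging $y_0$ if necessary, we conclude that $D\wh\xi_n\to y(x)$ in probability, uniformly in $x\le X$.

It remains to bound $f^\epsilon$. Let $U_j=\sum_{1\le s\le j}\epsilon_s$ and $V_k=\max_{\nu-k\le j\le N}|U_j-U_\nu|$. Doob's inequality gives $EV_k\le C\sqrt{k+D}$. Summing over dyadic $k\ge D$, we get $\sup_kV_k/(k+D)=O_P(D^{-1/2})$. Thus, uniformly in $\nu\le n\le N$ and $\xi\le y_0/D$,
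\[
|f^\epsilon_{n+1}(\xi)|=\Big|\sum_{k\ge1}(w_k-w_{k+1})(U_n-U_{n-k})\Big|\le O_P(D^{-1/2})(1+Dw_1)=o_P(\delta).
\]
Consequently $\wh f_{n+1}/\delta\to F(xy(x))$ in probability, uniformly in $x\le X$. The limit is nondecreasing and exceeds $\gamma$ for $x>x_\gamma$. If $\gamma>0$, it is less than $\gamma$ for $x<x_\gamma$. Together with (\ref{silent}) and $c_\nu\sqrt\nu\to\infty$, this proves the theorem.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] The case $\gamma=0$ is (\ref{sqrtlaw}). For the EWMA chart the delay is asymptotically $\sigma\sqrt{\nu/2}/\delta$. By (\ref{silent}), the statistic retains its in-control order of magnitude until then.
\item[(ii)] For i.i.d.\ Gaussian errors and fixed $\delta$, the CUSUM rule achieves a delay of order $\log\nu$ with a vanishing probability of a false alarm, cf.\ Lorden (1971). By a union bound, so does the chart (\ref{pred}) itself with control limit $\delta/2$ and a fixed bandwidth equal to a large multiple of $\log\nu$. The square-root delay is therefore caused by the choice of the bandwidth.
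\item[(iii)] There is no conflict with Theorem~\ref{t:main}. A small bandwidth must first recover the loss it has accumulated over the $\nu$ quiet observations, and this applies equally to the best bandwidth in hindsight. The effect is an instance of the catch-up phenomenon of van Erven, Gr\"unwald and de Rooij (2012). Sequential cross-validation predicts as well as the best fixed bandwidth, but that objective does not produce a quick detector.
\end{itemize}
\end{remark}

\section*{REFERENCES}
\begingroup\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Agarwal, N., Gonen, A. and Hazan, E. (2019). Learning in non-convex games with an optimization oracle. \emph{Conference on Learning Theory}.
\item Anscombe, F. J. (1952). Large-sample theory of sequential estimation. \emph{Proc. Cambridge Philos. Soc.} 48.
\item Baby, D. and Wang, Y.-X. (2019). Online forecasting of total-variation-bounded sequences. arXiv:1906.03364.
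\item Benkeser, D., Ju, C., Lendle, S. and van der Laan, M. (2018). Online cross-validation-based ensemble learning. \emph{Stat. Med.} 37.
\item Block, A., Rakhlin, A. and Shetty, A. (2024). On the performance of empirical risk minimization with smoothed data. arXiv:2402.14987.
\item Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158.
\item Cesa-Bianchi, N. and Lugosi, G. (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.
\item Dawid, A. P. (1984). Statistical theory: the prequential approach. \emph{J. Roy. Statist. Soc. A} 147.
\item Ecoto, G., Bibaut, A. F. and Chambaz, A. (2021). One-step ahead sequential Super Learning from short times series of many slightly dependent data, and anticipating the cost of natural disasters. arXiv:2107.13291.
\item van Erven, T., Gr\"unwald, P. and de Rooij, S. (2012). Catching up faster by switching sooner. \emph{J. Roy. Statist. Soc. B} 74.
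\item Gijbels, I., Pope, A. and Wand, M. P. (1999). Understanding exponential smoothing via kernel regression. \emph{J. Roy. Statist. Soc. B} 61.
\item Giraitis, L., Kapetanios, G. and Price, S. (2013). Adaptive forecasting in the presence of recent and ongoing structural change. \emph{J. Econometrics} 177.
\item Gu, H. and Lafferty, J. (2012). Sequential nonparametric regression. arXiv:1206.6408.
\item Hannan, J. (1957). Approximation to Bayes risk in repeated play. \emph{Contributions to the Theory of Games} 3.
\item H\"ardle, W. and Marron, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. \emph{Ann. Statist.} 13.
\item Hart, J. D. (1994). Automated kernel smoothing of dependent data by using time series cross-validation. \emph{J. Roy. Statist. Soc. B} 56.
\item Hart, J. D. and Yi, S. (1998). One-sided cross-validation. \emph{J. Amer. Statist. Assoc.} 93.
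\item Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.} 71.
\item Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. \emph{Ann. Statist.} 15.
\item Lorden, G. (1971). Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.} 42.
\item Rissanen, J. (1986). A predictive least-squares principle. \emph{IMA J. Math. Control Inform.} 3.
\item Steland, A. (2012a). Sequential data-adaptive bandwidth selection by cross-validation for nonparametric prediction. \emph{Comm. Statist. Simulation Comput.} 41. arXiv:1010.6202.
\item Steland, A. (2012b). Sequential cross-validated bandwidth selection under dependence and Anscombe-type extensions to random time horizons. arXiv:1205.6741.
\item Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. \emph{Ann. Statist.} 12.
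\item Suggala, A. S. and Netrapalli, P. (2020). Online non-convex learning: following the perturbed leader is optimal. \emph{Algorithmic Learning Theory}. arXiv:1903.08110.
\item Wang, Y., Goude, Y. and Yao, Q. (2026). Hedging memory horizons for non-stationary prediction via online aggregation. arXiv:2605.06541.
\item Zhang, T. and Lei, J. (2023). Online estimation with rolling validation: adaptive nonparametric estimation with streaming data. arXiv:2310.12140.
\end{list}
\endgroup

\end{document}
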